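\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem,float,algorithm,algorithmic}
\usepackage[a4paper]{geometry}
\allowdisplaybreaks
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{coro}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{example}{Example}
\newcommand{\rr}{\mathbb{R}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cB}{\mathscr{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcO}{\mathcal{O}}
\newcommand{\tf}{\tilde f}
\newcommand{\bz}{\bar\zeta}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Surely feasible first-order methods that asymptotically match sample average approximation without LICQ or strict complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

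\begin{document}
\maketitle

\begin{abstract}
We consider smooth stochastic nonconvex optimization over a compact convex set with deterministic nonlinear constraints. The limit theory of sample average approximation (SAA) allows degenerate solutions, whereas online first-order methods are known to match SAA at regular ones. We close this gap when the constraints satisfy a linear error bound and the sampled gradients have finite third moments and a square-integrable Lipschitz constant. Our two methods read each sample once and use a bounded number of first-order operations and projections per sample. After $N$ samples, their constraint violation is exponentially small in $N^{2/3}$ with certainty. When the first method converges to a tilt-stable local minimizer, its last iterate is almost surely within $N^{-2/3+o(1)}$ of the local SAA solution for the same samples, far below the statistical scale $N^{-1/2}$. The second method adds random trial points. Given only a unique global minimizer with quadratic growth, it almost surely solves the SAA problem globally to accuracy $o(1/N)$. Neither result needs linearly independent constraint gradients, strict complementarity, unique multipliers, or an active manifold. Finally, at a unique and tilt-stable global minimizer, we determine the best constant in the logarithmic cumulative regret, in the local minimax sense over Gaussian linear perturbations, and show that the second method attains it. All guarantees other than feasibility are asymptotic.
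\end{abstract}

\section{Introduction}\label{intro}

This paper concerns the problem
\begin{equation}\label{prob}
\min_{x\in X}\ f(x):=\bbE[\tf(x,\xi)]\qquad\mbox{s.t.}\quad c(x)=0,
\end{equation}
where $X\subset\rr^n$ is a compact convex set with a computable projection, $c:\rr^n\to\rr^m$ is smooth and deterministic, and $f$ is accessible through independent samples $\xi_1,\xi_2,\dots$ of $\xi$. Both $f$ and the feasible set $\Omega=\{x\in X:c(x)=0\}$ may be nonconvex.

Penalty and augmented Lagrangian methods with recursive momentum find approximate stationary points of \eqref{prob} using a few first-order operations per sample \cite{AW,LMX,SWW}. In particular, Lu, Mei and Xiao \cite{LMX} showed that an error bound on the constraints is enough to make the output nearly feasible \emph{with certainty}. For a linear error bound, their complexity is $\widetilde\mcO(\epsilon^{-3})$. They end by asking whether sample average approximation (SAA), that is, solving
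\begin{equation}\label{saa}
\min_{x\in\Omega}\ \hat f_N(x):=\frac1N\sum_{k=1}^N\tf(x,\xi_k),
\end{equation}
can compete with their methods in worst-case complexity. We study the comparison in the other direction, on each individual problem. With an error bound as the only constraint qualification, can a surely feasible first-order method be as accurate as an exact solution $\hat x_N$ of \eqref{saa}?

The behavior of $\hat x_N$ has been understood for three decades \cite{DW,Geyer,KR,Shapiro}. Under second-order conditions, $\sqrt N(\hat x_N-x^*)$ converges in distribution to the solution of a random optimization problem. The theory covers solutions at which strict complementarity or the linear independence constraint qualification (LICQ) fails, and the limit need not be Gaussian. Such solutions are common in statistics. For instance, strict complementarity fails whenever the true parameter of a correctly specified smooth model lies on the boundary of an inequality constraint, because then $\nabla f(x^*)=0$.

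Much less is known for online methods. Without constraints, SAA is matched by iterate averaging \cite{PJ} and by variance-reduced methods \cite{FGKS,ROOT}. With constraints, Duchi and Ruan \cite{DR} proved a local minimax bound under LICQ and strict complementarity, and attained it by identifying the active constraints. Davis, Drusvyatskiy and Jiang \cite{DDJ} showed that averaged projected stochastic gradient descent is optimal when the solution lies on an active manifold, a hypothesis that includes strict complementarity. Their method projects onto $\Omega$ itself. Na and Mahoney \cite{NM} proved asymptotic normality of a stochastic SQP method under LICQ. In all these results the problem is locally a smooth problem on a manifold. When that fails, stochastic approximation is described by a reflected diffusion \cite{BK}, and we know of no online first-order method that has been shown to match SAA. The following examples show that the difficulty lies in the methods and not only in their analysis.

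\begin{example}[no strict complementarity]\label{ex1}
Let $X=[0,1]$, $c\equiv0$, and $\tf(x,\xi)=(x-\xi)^2/2$ with $\xi$ a random sign. The SAA solution is the positive part of the sample mean $\bar\xi_N$, so its error has order $N^{-1/2}$. Start projected stochastic gradient descent at $0$ with step sizes $k^{-a}$, $1/2<a<1$. By induction, its $k$th iterate is at least the positive part of the unprojected iterate, which is a weighted sum of signs with variance of order $k^{-a}$. By Khintchine's inequality, the average of the first $N$ iterates has expected error at least of order $N^{-a/2}\gg N^{-1/2}$.
\end{example}

\begin{example}[nonunique multipliers]\label{ex2}
Let $X=\{(a,b,s):a^2\le b\le1,\ 0\le s\le1\}$, $c=b-s$, and $\tf=s+a^2/2+\xi a$ with $\xi$ a random sign. Inspecting the $s$ coordinate shows that the error bound \eqref{eb} below holds with $\gamma=1$. The SAA solution has $a=-\bar\xi_N/3$. If $\rho\bar\xi_N^2\le1$, the quadratic penalty function $\hat f_N+\rho c^2/2$ is minimized over $X$ at $(a,a^2,0)$, where $a(1+2\rho a^2)=-\bar\xi_N$. Hence, for any penalty parameter $\rho=o(N)$, which covers the choices in \cite{LMX}, even the exact penalized solution has nine times the asymptotic variance of SAA.
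\end{example}

Our methods avoid both effects. They average gradients instead of iterates, using recursive momentum \cite{CO} with the equal weights of \cite{ROOT}. They treat the constraints through an exact penalty, whose linearized subproblems are solved by an accelerated method as in \cite{DP}; see \cite{ZX} for other variance-reduced prox-linear methods. Acceleration makes the subproblem error $o(1/N)$ at a bounded cost per sample. The analysis compares the iterates with minimizers of linear perturbations of \eqref{prob}. It never identifies a constraint or tracks a multiplier.

Under Assumption \ref{a1} below, our contributions are the following.
\begin{itemize}
\item We give a single-pass, surely feasible method whose cluster points are almost surely KKT points. If it converges to a tilt-stable minimizer, its last iterate is almost surely within $N^{-2/3+o(1)}$ of the local SAA solution (Theorem \ref{thm1}). Both examples are covered.
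\item With one random trial point per iteration, the method almost surely finds an $o(1/N)$-accurate global solution of \eqref{saa}, provided that \eqref{prob} has a unique global minimizer with quadratic growth (Theorem \ref{thm2}).
\item If that minimizer is tilt-stable, the cumulative regret is at most $(\tau^*/2+o(1))\log N$ for an explicit $\tau^*$. No online method has a smaller constant on all nearby problems with Gaussian linear noise (Theorem \ref{thm3} and Corollary \ref{cor2}).
\end{itemize}
These are asymptotic results for a fixed problem. They do not improve the worst-case bounds of \cite{LMX}, and they do not cover the H\"older error bounds allowed there.

Subsection \ref{sec:notation} fixes the setting. Sections \ref{sec:local} and \ref{sec:global} present the two methods, and Section \ref{sec:opt} treats optimality. The proofs are collected in Section \ref{sec:proof}, and Section \ref{sec:end} lists some open questions.

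\subsection{Notation, terminology, and assumption}\label{sec:notation}

Norms are Euclidean, $\cB(r)$ is the closed ball of radius $r$ about the origin, and $\nabla c$ is the transposed Jacobian. The projection onto a closed convex set $C$ and its normal cone are written $\Pi_C$ and $\mcN_C$. A point $x\in\Omega$ is a KKT point if $0\in\nabla f(x)+\nabla c(x)\lambda+\mcN_X(x)$ for some $\lambda$. We write $a_t\lesssim b_t$ if, for every $\epsilon>0$, one has $a_t\le t^\epsilon b_t$ for all large $t$, and likewise for sequences indexed by $N$. For random sequences, the threshold, and the constants in $\mcO(\cdot)$, may depend on the sample path.

\begin{assumption}\label{a1}
The following hold with positive constants.
\begin{enumerate}[label=(\roman*)]
\item $X$ is nonempty, compact and convex, with diameter at most $D$.
\item $f$ and each $\tf(\cdot,\xi)$ are differentiable near $X$. For all $x,y\in X$,
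\begin{gather*}
\bbE[\nabla\tf(x,\xi)]=\nabla f(x),\qquad \|\nabla f(x)\|<L_f,\qquad \bbE\|\nabla\tf(x,\xi)\|^3<\infty,\\
\|\nabla\tf(x,\xi)-\nabla\tf(y,\xi)\|\le\ell(\xi)\|x-y\|,\qquad\mbox{where}\quad\bbE[\ell(\xi)^2]\le\bar L^2.
\end{gather*}
\item Near $X$, the map $c$ is $L_c$-Lipschitz and $\nabla c$ is $L_{\nabla c}$-Lipschitz. For all $x\in X$, $\|c(x)\|\le C_c$ and
\begin{equation}\label{eb}
\dist\big(0,\nabla c(x)c(x)+\mcN_X(x)\big)\ge\gamma\|c(x)\|.
\end{equation}
\end{enumerate}
\end{assumption}

Condition \eqref{eb} is the error bound of \cite{LMX} with exponent one; see \cite{ZLLX} for its relation to classical constraint qualifications. Compared with \cite{LMX}, we add compactness, smoothness of each sample, and a third moment. We set
\begin{equation}\label{para}
\begin{gathered}
L=L_c^2+C_cL_{\nabla c},\qquad K=\frac4\gamma+\frac{L_c}{L},\qquad q=\Big(1+\frac{\gamma^2}{4L}\Big)^{-1/2},\\
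\Lambda=3KL_f,\qquad \eta=\frac1{2(\bar L+\Lambda L_{\nabla c})},
\end{gathered}
\end{equation}
and define the tilted exact penalty functions
\[
P_u(x)=f(x)+\ip ux+\Lambda\|c(x)\|\quad(u\in\rr^n),\qquad P=P_0.
\]
Given a reference point $x^*\in X$, let
\[
\zeta_k=\nabla\tf(x^*,\xi_k)-\nabla f(x^*),\qquad \bz_N=\frac1N\sum_{k=1}^N\zeta_k,\qquad\Sigma=\bbE[\zeta_1\zeta_1^T],
\]
and let $Z$ be a centered Gaussian vector with covariance $\Sigma$, which may be singular.

Following \cite{PR}, a point $x^*\in\Omega$ is a \emph{tilt-stable} local minimizer if, for some $r_0>0$, the map
\begin{equation}\label{S}
S(u)=\operatorname*{argmin}\{f(x)+\ip ux:\ x\in\Omega,\ \|x-x^*\|\le2r_0\}
\end{equation}
is single-valued and Lipschitz near $u=0$, with $S(0)=x^*$. We then put $U=\{x\in X:\|x-x^*\|\le r_0\}$. If $x^*$ is also the unique global minimizer, compactness allows the choice $r_0=D$, and we take $U=X$.

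\begin{rem}
Tilt stability depends only on $f$ and the set $\Omega$. It holds, for example, whenever $\Omega$ is convex and $f$ is strongly convex on it, whatever the active constraints and multipliers may be. It does not require $S$ to be differentiable at $0$. In Example \ref{ex1}, $S(u)=\max\{-u,0\}$ for small $u$.
\end{rem}

\section{A single-pass first-order method for problem \eqref{prob}}\label{sec:local}

We first describe one step from a point $y\in X$ with a gradient estimate $g$. Write $c_y(x)=c(y)+\nabla c(y)^T(x-y)$ and consider the convex model
\begin{equation}\label{model}
\varphi(x)=\ip g{x-y}+\Lambda\|c_y(x)\|+\frac1{2\eta}\|x-y\|^2,\qquad x\in X.
\end{equation}
Algorithm \ref{alg:step} applies $B$ iterations of an accelerated gradient method \cite{Tseng} to the dual of this model. It then takes $B$ projected gradient steps on $\|c\|^2/2$.

\begin{algorithm}[H]
\caption{The step $\cT_B(y,g)$}\label{alg:step}
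\begin{algorithmic}[1]
\STATE Set $\lambda_0=\nu_0=0\in\rr^m$ and $w_0=y$.
\FOR{$i=1,\dots,B$}
\STATE $\alpha_i=2/(i+1)$ and $\hat\lambda_i=(1-\alpha_i)\lambda_{i-1}+\alpha_i\nu_{i-1}$.
\STATE $z_i=\Pi_X\big(y-\eta(g+\nabla c(y)\hat\lambda_i)\big)$.
\STATE $\nu_i=\Pi_{\cB(\Lambda)}\big(\nu_{i-1}+i\,c_y(z_i)/(2\eta L_c^2)\big)$.
\STATE $\lambda_i=(1-\alpha_i)\lambda_{i-1}+\alpha_i\nu_i$ and $w_i=(1-\alpha_i)w_{i-1}+\alpha_iz_i$.
\ENDFOR
\STATE For $i=B,\dots,2B-1$, set $w_{i+1}=\Pi_X\big(w_i-\nabla c(w_i)c(w_i)/L\big)$.
\RETURN $w_{2B}$.
\end{algorithmic}
\end{algorithm}

The samples are read in blocks. Let $N_0=0$ and $N_t=1^2+\dots+t^2$, and let $F_t$ be the average of $\tf(\cdot,\xi_k)$ over $N_{t-1}<k\le N_t$.

\begin{algorithm}[H]
\caption{A single-pass method with equally weighted recursive momentum}\label{alg:local}
\begin{algorithmic}[1]
\REQUIRE $x_0=x_1\in X$, $v_0=0$, and the constants in \eqref{para}.
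\FOR{$t=1,2,\dots$}
\STATE $v_t=\nabla F_t(x_t)+(N_{t-1}/N_t)\big(v_{t-1}-\nabla F_t(x_{t-1})\big)$.
\STATE $x_{t+1}=\cT_{t^2}(x_t,v_t)$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Per sample, Algorithm \ref{alg:local} uses two gradients of $\tf$, two projections onto $X$, three Jacobian-vector products, and at most two values of $c$. It stores a fixed number of vectors and solves no linear system. We denote by $x^{(N)}$ the iterate available after $N$ samples, so that $x^{(N)}=x_t$ for $N_{t-1}\le N<N_t$. The next theorem is proved in Subsection \ref{sec:p1}.

\begin{thm}\label{thm1}
Suppose that Assumption \ref{a1} holds and $\{x_t\}$ is generated by Algorithm \ref{alg:local}.
\begin{enumerate}[label=(\roman*)]
\item For every realization of the samples and every $N\ge1$, $\|c(x^{(N)})\|\le C_c\,q^{N^{2/3}/4}$.
\item Almost surely, every cluster point of $\{x_t\}$ is a KKT point, and if one of them is a strict local minimizer of \eqref{prob}, the whole sequence converges to it.
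\item Let $x^*$ be a tilt-stable local minimizer, and let $\hat x_N$ be any minimizer of $\hat f_N$ over $\Omega\cap U$. Almost surely on the event $\{x_t\to x^*\}$,
\begin{equation}\label{equiv}
\|x^{(N)}-\hat x_N\|+\|x^{(N)}-S(\bz_N)\|\lesssim N^{-2/3}.
\end{equation}
\end{enumerate}
\end{thm}

\begin{coro}\label{cor1}
In the setting of Theorem \ref{thm1}(iii), suppose that $S$ is directionally differentiable at $0$ and that $\{x_t\to x^*\}$ has positive probability. Conditionally on this event, $\sqrt N(x^{(N)}-x^*)$ converges in distribution to $S'(0;Z)$, as does $\sqrt N(\hat x_N-x^*)$.
\end{coro}

\begin{rem}
\begin{enumerate}[label=(\roman*)]
\item If $x^*$ is the only KKT point, the event $\{x_t\to x^*\}$ has probability one by Theorem \ref{thm1}(ii). This is so in Examples \ref{ex1} and \ref{ex2}.
\item At the regular solutions studied in \cite{DDJ,DR}, the map $S$ is differentiable, and Corollary \ref{cor1} gives the optimal Gaussian limit found there. Algorithm \ref{alg:local} attains it without projecting onto $\Omega$.
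\item The block size balances two errors. With blocks of size $B$, the subproblem is solved to distance $\mcO(1/B)$, and $\bz_N$ moves by about $\sqrt B/N$ during a block. Both have order $N^{-2/3}$ when $B$ has order $N^{2/3}$.
\end{enumerate}
\end{rem}

\section{A single-pass method with random trial points for problem \eqref{prob}}\label{sec:global}

We now replace tilt stability by the usual growth condition of SAA theory.

\begin{assumption}\label{a2}
There are $x^*\in\Omega$ and $\mu>0$ with $f(x)\ge f(x^*)+\mu\|x-x^*\|^2$ for all $x\in\Omega$.
\end{assumption}

Since $\Omega$ is compact, this says that the global minimizer is unique and has local quadratic growth. Problem \eqref{saa} may now have several local minimizers within distance of order $N^{-1/2}$ of $x^*$, and the best of them may change with $N$. We therefore let the ordinary step compete with a step from a random point. Its distance from $x_t$ is drawn from a geometric range of scales, a device also used in \cite{Golovin}.

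\begin{algorithm}[H]
\caption{A single-pass method with random trial points}\label{alg:global}
\begin{algorithmic}[1]
\REQUIRE $x_0=x_1\in X$, $v_0=0$, $D$, and the constants in \eqref{para}.
\FOR{$t=1,2,\dots$}
\STATE Compute $v_t$ as in Algorithm \ref{alg:local}, and set $x_t'=\cT_{t^2}(x_t,v_t)$.
\STATE Draw $j$ uniformly from $\{0,\dots,\lceil2\log_2t\rceil\}$ and $b$ uniformly from $\cB(1)$. Set $y_t=\Pi_X(x_t+2^{1-j}Db)$.
\STATE Let $F_t'$ and $F_t''$ be the averages of $\tf$ over two fresh auxiliary batches of size $\lceil t^{3/2}\rceil$.
\STATE $g_t=v_t+\nabla F_t'(y_t)-\nabla F_t'(x_t)$ and $x_t''=\cT_{t^2}(y_t,g_t)$.
\STATE Let $x_{t+1}$ minimize $F_t''(x)+\ip{v_t-\nabla F_t''(x_t)}{x}+\Lambda\|c(x)\|$ over $x\in\{x_t',x_t''\}$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each sample is still read once, and the work per sample is still bounded. The symbols $N$, $\hat f_N$, $\bz_N$ and $x^{(N)}$ refer to the main samples. The auxiliary samples number only $\mcO(N^{5/6})$. Let $V$ be the range of $\Sigma$. The following result is proved in Subsection \ref{sec:p2}.

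\begin{thm}\label{thm2}
Suppose that Assumptions \ref{a1} and \ref{a2} hold and $\{x_t\}$ is generated by Algorithm \ref{alg:global}. Let $\hat x_N$ be a measurable choice of global solution of \eqref{saa}.
\begin{enumerate}[label=(\roman*)]
\item The feasibility bound of Theorem \ref{thm1}(i) holds for every realization.
\item Almost surely,
\[
\|x^{(N)}-x^*\|\lesssim N^{-1/2},\qquad \hat f_N(x^{(N)})-\min_\Omega\hat f_N\lesssim N^{-1-\frac1{6(n+2)}}.
\]
\item $\sqrt N\,\Pi_V(x^{(N)}-\hat x_N)\to0$ in probability. If the limit
\begin{equation}\label{Psi}
\Psi(z)=\lim_{s\downarrow0}\,s^{-2}\min_{x\in\Omega}\{f(x)-f(x^*)+s\ip z{x-x^*}\}
\end{equation}
exists for all $z\in V$, then $\sqrt N\,\Pi_V(x^{(N)}-x^*)$ converges in distribution to $\nabla\Psi(Z)$, where the gradient is taken in $V$.
\item If $x^*$ is tilt-stable, then \eqref{equiv} holds almost surely.
\end{enumerate}
\end{thm}

\begin{rem}
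\begin{enumerate}[label=(\roman*)]
\item When $\Sigma$ is nonsingular, statement (iii) says that $x^{(N)}$ and $\hat x_N$ agree to first order, even if neither has a limit distribution. The limit \eqref{Psi} exists when $f$ and $\Omega$ are semialgebraic, since it is then the limit of a bounded semialgebraic function of $s$.
\item The theorem includes global nonconvex optimization. The time before its bounds take effect may therefore grow very quickly with $n$, and we make no claim about it.
\end{enumerate}
\end{rem}

\section{Optimality at a tilt-stable minimizer}\label{sec:opt}

The lower bounds of \cite{DDJ,DR} use the derivative of the solution map, which need not exist at $0$ in our setting. We show that cumulative regret still has an exact optimal constant. Throughout this section, $x^*$ is the unique global minimizer of \eqref{prob} and is tilt-stable. By Rademacher's theorem, the Jacobian $S'(u)$ exists for almost every small $u$. Define
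\[
\tau(u)=-\tr\big(\Sigma S'(u)\big),\qquad \tau^*=\lim_{\rho\downarrow0}\ \operatorname*{ess\,sup}_{\|u\|\le\rho}\tau(u).
\]
At an interior minimizer of a $C^2$ function with positive definite Hessian, $\tau^*$ is the familiar quantity $\tr(\Sigma\nabla^2f(x^*)^{-1})$.

An \emph{online rule} selects $y_k\in X$ as a measurable function of the first $k$ samples and of independent random choices. Its computation is unrestricted. Its regret is
\[
R_N=\sum_{k=1}^N\big(f(y_k)+\Lambda\|c(y_k)\|-\min_\Omega f\big).
\]
For a feasible rule this is the total excess cost. The penalty prevents a rule from gaining by infeasibility. As nearby problems we take
\begin{equation}\label{gauss}
\min_{x\in\Omega}\ \bbE[f(x)+\ip\xi x],\qquad\xi\mbox{ Gaussian with mean }u\mbox{ and covariance }\Sigma.
\end{equation}
Here the rule may know everything except $u$, and regret is measured with the objective $f+\ip u\cdot$. The proofs for this section are in Subsection \ref{sec:p3}.

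\begin{thm}\label{thm3}
Suppose that Assumption \ref{a1} holds, and that $x^*$ is the unique global minimizer of \eqref{prob} and is tilt-stable.
\begin{enumerate}[label=(\roman*)]
\item The rule that selects the current iterate of Algorithm \ref{alg:global} satisfies
\[
\limsup_{N\to\infty}\frac{R_N}{\log N}\le\frac{\tau^*}2\qquad\mbox{almost surely},
\]
whether or not auxiliary samples are counted as time steps. The same bound holds for Algorithm \ref{alg:local} on the event $\{x_t\to x^*\}$.
\item There is $\kappa>0$ such that, for every online rule and Lebesgue-almost every $u$ near $0$, the regret on problem \eqref{gauss} almost surely satisfies
\[
R_N\ge\Big(\frac{\tau(u)}2-o(1)\Big)\log N+\frac1{8\kappa}\sum_{k=1}^N\|y_k-\hat x_k\|^2,
\]
where $\hat x_k$ is an SAA solution of \eqref{gauss} for the first $k$ samples.
\end{enumerate}
\end{thm}

\begin{coro}\label{cor2}
In the setting of Theorem \ref{thm3}, let $\mathcal R(u)\in[0,\infty]$ be the smallest almost sure upper bound on $\limsup_N R_N/\log N$ for a given online rule on problem \eqref{gauss}. Then
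\[
\lim_{\rho\downarrow0}\ \sup_{\|u\|\le\rho}\mathcal R(u)\ge\frac{\tau^*}{2},
\]
and equality holds for Algorithm \ref{alg:global}.
\end{coro}

\begin{rem}
The supremum includes the degenerate values of $u$, so the upper bound cannot be obtained from results for regular solutions. Theorem \ref{thm3}(ii) also shows that, for almost every $u$, a rule pays for its squared distance from SAA. Logarithmic lower bounds that hold for almost every parameter go back to Rissanen \cite{Ris}; see \cite{PP} for a version concerning realized losses.
\end{rem}

\section{Proof of the main results}\label{sec:proof}

Throughout this section Assumption \ref{a1} is in force, and we write
\[
u_t=\bz_{N_t},\qquad e_t=v_t-\nabla f(x_t).
\]
Note that $t^3/3\le N_t\le t^3$. We repeatedly use the strong law for martingales: if $M$ is a square-integrable martingale, in discrete time or with continuous paths, and $\langle M\rangle$ is the trace of its predictable quadratic variation, then almost surely
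\begin{equation}\label{slln}
\|M_t\|=\mcO\big((1+\langle M\rangle_t)^{1/2+\epsilon}\big)\qquad\forall\epsilon>0.
\end{equation}

\subsection{Proof of the main results in Section \ref{sec:local}}\label{sec:p1}

The first two lemmas describe Algorithm \ref{alg:step}. The first is a variant of \cite[Lemma 1]{LMX} that also bounds the length of the step.

\begin{lemma}\label{l-rest}
Let $w\in X$ and $w^+=\Pi_X(w-\nabla c(w)c(w)/L)$. Then
\begin{equation}\label{rest}
\|c(w^+)\|\le q\|c(w)\|,\qquad\|w^+-w\|\le K\big(\|c(w)\|-\|c(w^+)\|\big).
\end{equation}
Moreover, $\Omega\ne\emptyset$, and if $x\in X$, $\bar x$ is a nearest point to $x$ in $\Omega$, and $\|u\|\le L_f$, then
\begin{equation}\label{exact}
P_u(x)\ge P_u(\bar x)+L_f\|x-\bar x\|.
\end{equation}
\end{lemma}

\begin{proof}
The function $h=\|c\|^2/2$ has an $L$-Lipschitz gradient on $X$. With $d=\|w^+-w\|$, the descent inequality for a projected gradient step gives
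\[
\|c(w)\|^2-\|c(w^+)\|^2\ge Ld^2.
\]
Since $L(w-w^+)-\nabla h(w)\in\mcN_X(w^+)$, condition \eqref{eb} gives $\gamma\|c(w^+)\|\le2Ld$. These two facts yield the first inequality in \eqref{rest}. The second follows from the descent inequality and
\[
\|c(w)\|+\|c(w^+)\|\le2\|c(w^+)\|+L_cd\le KLd.
\]
Repeating the step from $x$ produces a path of length at most $K\|c(x)\|$ that converges to a point of $\Omega$. Thus $\Lambda\|c(x)\|\ge3L_f\|x-\bar x\|$. As $f+\ip u\cdot$ is $2L_f$-Lipschitz on $X$, we obtain \eqref{exact}.
\end{proof}

\begin{lemma}\label{l-key}
There are constants $a,A>0$ with the following property. Let $y\in X$, $\|g-\nabla f(y)\|\le L_f$, and $x^+=\cT_B(y,g)$. Then for all $z\in X$ and $u\in\rr^n$,
\begin{equation}\label{key}
P_u(x^+)+a\|x^+-y\|^2\le P_u(z)+\frac1\eta\|z-y\|^2+A\big(\|g-\nabla f(y)-u\|^2+B^{-2}\big).
\end{equation}
\end{lemma}

\begin{proof}
Define
\[
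\cL(x,\lambda)=\ip g{x-y}+\ip\lambda{c_y(x)}+\frac1{2\eta}\|x-y\|^2,\qquad\Phi(\lambda)=\min_{x\in X}\cL(x,\lambda).
\]
The point $z_i$ minimizes $\cL(\cdot,\hat\lambda_i)$ over $X$, we have $\nabla\Phi(\hat\lambda_i)=c_y(z_i)$, and $\nabla\Phi$ is Lipschitz with constant $L_\Phi=\eta L_c^2$. Since $\lambda_i-\hat\lambda_i=\alpha_i(\nu_i-\nu_{i-1})$,
\[
\Phi(\lambda_i)\ge\cL(z_i,\lambda_i)-\tfrac12L_\Phi\alpha_i^2\|\nu_i-\nu_{i-1}\|^2.
\]
Multiply by $\sigma_i=i(i+1)/2$, and use $\sigma_i\alpha_i=i$, $\sigma_i\alpha_i^2\le2$, and the fact that $\cL(z_i,\cdot)$ is affine and dominates $\Phi$. For every $\nu\in\cB(\Lambda)$ this gives
\begin{align*}
\sigma_i\Phi(\lambda_i)-\sigma_{i-1}\Phi(\lambda_{i-1})&\ge i\cL(z_i,\nu_i)-L_\Phi\|\nu_i-\nu_{i-1}\|^2\\
&\ge i\cL(z_i,\nu)-L_\Phi\|\nu-\nu_{i-1}\|^2+L_\Phi\|\nu-\nu_i\|^2.
\end{align*}
The second inequality holds because $\nu_i$ maximizes the strongly concave function $i\cL(z_i,\cdot)-L_\Phi\|\cdot-\nu_{i-1}\|^2$ over $\cB(\Lambda)$. Sum over $i$ and use convexity at $w:=w_B=\sum_iiz_i/\sigma_B$ to get $\Phi(\lambda_B)\ge\cL(w,\nu)-L_\Phi\Lambda^2/\sigma_B$. Maximizing over $\nu$ and using $\Phi(\lambda_B)\le\varphi(z)$, we find
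\[
\varphi(w)\le\varphi(z)+\varepsilon,\qquad\varepsilon:=2L_\Phi\Lambda^2/B^2.
\]

Put $e=g-\nabla f(y)$. By the choice of $\eta$, the function $P_e(x)-f(y)-\ip ey$ differs from $\ip g{x-y}+\Lambda\|c_y(x)\|$ by at most $\|x-y\|^2/(4\eta)$ on $X$. Hence
\[
P_e(w)+\frac1{4\eta}\|w-y\|^2\le P_e(z)+\frac3{4\eta}\|z-y\|^2+\varepsilon.
\]
By \eqref{rest}, $\Lambda(\|c(w)\|-\|c(x^+)\|)\ge3L_f\|x^+-w\|$. Since $\|e\|\le L_f$, it follows that
\[
P_e(x^+)\le P_e(w)-L_f\|x^+-w\|\le P_e(w)-(L_f/D)\|x^+-w\|^2.
\]
With $a=\frac14\min\{1/(4\eta),L_f/D\}$, the last two displays give
\[
P_e(x^+)+2a\|x^+-y\|^2\le P_e(z)+\frac3{4\eta}\|z-y\|^2+\varepsilon.
\]
To replace $e$ by $u$, add the inequality
\[
\ip{u-e}{x^+-z}\le a\|x^+-y\|^2+\frac1{4\eta}\|z-y\|^2+\Big(\frac1{4a}+\eta\Big)\|u-e\|^2.\qedhere
\]
\end{proof}

The next two lemmas show that the SAA objective and the estimator $v_t$ both behave like the linear perturbation of $f$ by $\bz_N$.

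\begin{lemma}\label{l-sample}
Fix $x^*\in X$. The following hold almost surely.
\begin{enumerate}[label=(\roman*)]
\item $\|\bz_N\|\lesssim N^{-1/2}$ and $\max_{N_{t-1}\le N\le N_t}\|\bz_N-u_t\|\lesssim t^{-2}$.
\item There is a sequence $\varepsilon_N\lesssim N^{-1/2}$ such that, for all $x\in X$,
\[
\big|\hat f_N(x)-\hat f_N(x^*)-f(x)+f(x^*)-\ip{\bz_N}{x-x^*}\big|\le\varepsilon_N\big(\|x-x^*\|^2+N^{-2}\big).
\]
\item Let $\Omega'\subseteq\Omega$ be a closed set containing $x^*$ on which $f\ge f(x^*)+\mu\|\cdot-x^*\|^2$ for some $\mu>0$. Any minimizers $\hat x_N$ of $\hat f_N$ over $\Omega'$ satisfy
\[
\|\hat x_N-x^*\|\lesssim N^{-1/2},\qquad P_{\bz_N}(\hat x_N)-\min_{\Omega'}P_{\bz_N}\lesssim N^{-3/2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first bound follows from \eqref{slln}. The third moment gives $\sum_tt^2\,\mathbb P(\|\zeta_1\|>t)<\infty$, so eventually all $\zeta_k$ in block $t$ have norm at most $t$. The truncated vectors $\zeta_k1_{\{\|\zeta_k\|\le t\}}$ have means of norm at most $\bbE\|\zeta_1\|^3/t^2$. Apply Bernstein's inequality to each coordinate of each of their $t^2$ partial sums. The probability that one of these exceeds $t\log^2t$ in absolute value is summable in $t$. Thus, uniformly for $N_{t-1}\le N\le N_t$,
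\[
N_t\|u_t-\bz_N\|=\Big\|\sum_{N<k\le N_t}\zeta_k-(N_t-N)\bz_N\Big\|\lesssim t.
\]

(ii) Let $E_N(x)$ be $N$ times the left-hand side. It is the absolute value of a centered sum of the functions $\tf(x,\xi_k)-\tf(x^*,\xi_k)-\ip{\nabla\tf(x^*,\xi_k)}{x-x^*}$. On $X_\rho=\{x\in X:\|x-x^*\|\le\rho\}$ these are $\rho\ell(\xi_k)$-Lipschitz in $x$ and vanish at $x^*$. The maximal inequality for Lipschitz classes \cite[Example 19.7 and Corollary 19.35]{vdV} gives
\[
\bbE\sup_{X_\rho}E_N\le C\bar L\rho^2\sqrt N,
\]
with $C$ depending only on $n$. The supremum is a submartingale in $N$. By Doob's inequality, the probability that $\max_{N\le2^j}\sup_{X_\rho}E_N>j^3\rho^22^{j/2}$ for some $\rho\in\{D,D/2,\dots,D/2^j\}$ is $\mcO(j^{-2})$. The claim follows from the Borel--Cantelli lemma, taking $j=\lceil\log_2N\rceil$ and the smallest such $\rho$ with $x\in X_\rho$.

(iii) With $d=\|\hat x_N-x^*\|$, statement (ii) and $\hat f_N(\hat x_N)\le\hat f_N(x^*)$ give $\mu d^2\le\|\bz_N\|d+\varepsilon_N(d^2+N^{-2})$. Hence $d\lesssim N^{-1/2}$. A minimizer $z$ of $P_{\bz_N}$ over $\Omega'$ satisfies $\|z-x^*\|\le\|\bz_N\|/\mu$. Apply (ii) at $\hat x_N$ and at $z$, and use $\hat f_N(\hat x_N)\le\hat f_N(z)$.
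\end{proof}

\begin{lemma}\label{l-mom}
Fix $x^*\in X$, and let $\{x_t\}$ be generated by Algorithm \ref{alg:local} or \ref{alg:global}. Almost surely,
\begin{equation}\label{mom}
\|e_t-u_t\|^2\lesssim t^{-6}\Big(1+\sum_{s=1}^t\big(s^2\|x_s-x^*\|^2+s^4\|x_s-x_{s-1}\|^2\big)\Big).
\end{equation}
In particular, almost surely $\|e_t\|\lesssim t^{-1/2}$ and, for every $p\in[0,3/2]$,
\begin{equation}\label{boot}
\|x_t-x^*\|\lesssim t^{-p}\quad\Longrightarrow\quad\|e_t-u_t\|\lesssim t^{-p-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Let $\Delta_t=\nabla F_t-\nabla f$. The definitions give
\[
N_te_t=N_{t-1}e_{t-1}+N_t\Delta_t(x_t)-N_{t-1}\Delta_t(x_{t-1}),\qquad N_tu_t=N_{t-1}u_{t-1}+t^2\Delta_t(x^*).
\]
Therefore $M_t=N_t(e_t-u_t)$, with $M_0=0$, has increments
\[
t^2\big(\Delta_t(x_t)-\Delta_t(x^*)\big)+N_{t-1}\big(\Delta_t(x_t)-\Delta_t(x_{t-1})\big).
\]
The points $x_t$ and $x_{t-1}$ are determined before block $t$ is drawn. The increment thus has conditional mean zero and conditional second moment at most $2\bar L^2(t^2\|x_t-x^*\|^2+t^4\|x_t-x_{t-1}\|^2)$. Since $\langle M\rangle_t=\mcO(t^5)$, the bound \eqref{slln} gives \eqref{mom}. Under the premise of \eqref{boot}, the sum in \eqref{mom} is $\lesssim t^{5-2p}$, which proves \eqref{boot}. The premise always holds for $p=0$, and $\|u_t\|\lesssim t^{-3/2}$, so $\|e_t\|\lesssim t^{-1/2}$.
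\end{proof}

We now turn to tilt stability. Let $\psi(u)=\min_UP_u$, a finite concave function on $\rr^n$. Statement (ii) below is the uniform growth property studied in \cite{DL}. Statement (iii) supplies the comparison point for \eqref{key}.

\begin{lemma}\label{l-tilt}
Let $x^*$ be tilt-stable. There are $r,\kappa>0$ and $\vartheta\in(0,1)$ such that:
\begin{enumerate}[label=(\roman*)]
\item For $\|u\|\le r$, $S(u)$ minimizes $P_u$ over $U$. The map $S$ is $\kappa$-Lipschitz on $\cB(r)$, and $\nabla\psi=S$ in its interior.
\item For $\|u\|\le r/2$ and $x\in U$, $\ P_u(x)-\psi(u)\ge\|x-S(u)\|^2/(2\kappa)$.
\item If in addition $\|x-S(u)\|<\eta r/8$, there is $z\in X$ with
\[
P_u(z)+\|z-x\|^2/\eta-\psi(u)\le\vartheta\big(P_u(x)-\psi(u)\big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Choose $r\le L_f$ so that $S$ is Lipschitz on $\cB(r)$ with values in $U$. Let $\kappa\ge2D/r$ be a Lipschitz constant. For $x\in U$, a nearest point $\bar x\in\Omega$ satisfies $\|\bar x-x^*\|\le2r_0$. By \eqref{exact}, $P_u(x)\ge P_u(\bar x)\ge P_u(S(u))$. Hence $S(u)$ is a minimizer, and so a supergradient of $\psi$ at $u$. A concave function with a continuous selection of supergradients on an open set is differentiable there.

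(ii) Put $d=(S(u)-x)/\kappa$, so that $\|u+d\|\le r$. By (i),
\[
P_u(x)+\ip dx\ge\psi(u+d)\ge\psi(u)+\ip d{S(u)}-\kappa\|d\|^2/2,
\]
which is the claim.

(iii) Let $d$ maximize $\psi(u+d)-\ip dx-\eta\|d\|^2/4$ over $\rr^n$. Comparison with $d=0$ and concavity give $\eta\|d\|^2/4\le\ip d{S(u)-x}$, so $\|d\|<r/2$. The optimality condition then reads $z-x=\eta d/2$, where $z=S(u+d)$. Put
\[
E=P_u(z)+\|z-x\|^2/\eta=P_u(z)+\eta\|d\|^2/4.
\]
From $P_{u+d}(z)\le P_{u+d}(x)$ we get $E\le P_u(x)-\eta\|d\|^2/4$. From
\[
P_u(z)=\psi(u+d)-\ip d{\nabla\psi(u+d)}\le\psi(u)+\kappa\|d\|^2/2
\]
we get $E\le\psi(u)+(2\kappa+\eta)\|d\|^2/4$. Eliminating $\|d\|^2$ proves the claim with $\vartheta=(2\kappa+\eta)/(2\kappa+2\eta)$.
\end{proof}

Define the gaps
\[
G_t=P_{u_t}(x_t)-\psi(u_t),\qquad H_t=P_{u_t}(x_{t+1})-\psi(u_t).
\]
If $z$ minimizes $P_{u_{t+1}}$ over $U$, then $P_{u_t}(z)\ge\psi(u_t)$, and therefore
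\begin{equation}\label{drift}
G_{t+1}\le H_t+\|u_{t+1}-u_t\|\,\|x_{t+1}-z\|.
\end{equation}
The next lemma is stated so that it applies to both methods.

\begin{lemma}\label{l-track}
Let $x^*$ be tilt-stable. Consider a sample path on which the conclusions of Lemmas \ref{l-sample} and \ref{l-mom} hold and $x_t\to x^*$. Suppose that for each $\delta>0$ there is $C_\delta$ such that, for all large $t$ and all $z\in X$,
\begin{equation}\label{star}
P_{u_t}(x_{t+1})\le P_{u_t}(z)+\frac1\eta\|z-x_t\|^2+\delta\|x_{t+1}-x_t\|^2+C_\delta\big(\|e_t-u_t\|^2+t^{-4}\big).
\end{equation}
Then $G_t\lesssim t^{-4}$, $\|x_t-S(u_t)\|\lesssim t^{-2}$, and \eqref{equiv} holds.
\end{lemma}

\begin{proof}
For large $t$, Lemma \ref{l-tilt} applies with $u=u_t$ to both $x_t$ and $x_{t+1}$. Part (ii) gives $\|x_{t+1}-x_t\|^2\le4\kappa(G_t+H_t)$. Taking $z$ from part (iii) in \eqref{star}, we obtain
\[
(1-4\kappa\delta)H_t\le(\vartheta+4\kappa\delta)G_t+C_\delta\big(\|e_t-u_t\|^2+t^{-4}\big).
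\]
By \eqref{drift} and part (ii), $G_{t+1}\le H_t+\|u_{t+1}-u_t\|\sqrt{2\kappa G_{t+1}}$, which implies
\[
\sqrt{G_{t+1}}\le\sqrt{H_t}+\sqrt{2\kappa}\,\|u_{t+1}-u_t\|.
\]
Fix $\delta$ with $8\kappa\delta<1-\vartheta$. Then there are $\vartheta'<1$ and $C$ such that, for large $t$,
\begin{equation}\label{contr}
\sqrt{G_{t+1}}\le\vartheta'\sqrt{G_t}+C\big(\|e_t-u_t\|+t^{-2}+\|u_{t+1}-u_t\|\big).
\end{equation}

Suppose that $\|x_t-x^*\|\lesssim t^{-p}$ for some $p\in[0,3/2]$. By \eqref{boot} and Lemma \ref{l-sample}(i), the last term of \eqref{contr} is $\lesssim t^{-p-1/2}$. Hence $\sqrt{G_t}\lesssim t^{-p-1/2}$, and
\[
\|x_t-x^*\|\le\sqrt{2\kappa G_t}+\kappa\|u_t\|\lesssim t^{-\min\{p+1/2,\,3/2\}}.
\]
Apply this successively with $p=0,\frac12,1,\frac32$. The last application gives $G_t\lesssim t^{-4}$, and so $\|x_t-S(u_t)\|\lesssim t^{-2}$. By Lemma \ref{l-sample}(i), $\|x^{(N)}-S(\bz_N)\|\lesssim N^{-2/3}$. Finally, Lemma \ref{l-tilt}(ii) and Lemma \ref{l-sample}(iii) with $\Omega'=\Omega\cap U$ give $\|\hat x_N-S(\bz_N)\|\lesssim N^{-3/4}$.
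\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm1}}]
(i) By \eqref{rest}, $\|c(x_{t+1})\|\le C_cq^{t^2}$, whatever $v_t$ is. If $N_t\le N<N_{t+1}$ with $t\ge1$, then $N\le8t^3$, so $t^2\ge N^{2/3}/4$.

(ii) Apply Lemma \ref{l-mom} with any reference point. Since $e_t\to0$, Lemma \ref{l-key} applies to all late iterations. With $u=0$ it gives
\begin{equation}\label{desc}
P(x_{t+1})+a\|x_{t+1}-x_t\|^2\le P(z)+\|z-x_t\|^2/\eta+A(\|e_t\|^2+t^{-4})\qquad\forall z\in X.
\end{equation}
Take $z=x_t$ and sum. As $P$ is bounded on $X$ and $\|e_t\|^2\lesssim t^{-1}$, we get $\sum_{s\le t}\|x_s-x_{s-1}\|^2\lesssim1$. Then \eqref{mom} improves to $\|e_t\|\lesssim t^{-1}$, so the errors in \eqref{desc} are summable. It follows that $P(x_t)$ converges and $x_{t+1}-x_t\to0$. The set of cluster points is thus connected. It lies in $\Omega$ by (i), and $f$ is constant on it. If it contains a strict local minimizer, it is therefore a single point.

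Let $\bar x$ be a cluster point. Passing to the limit in \eqref{desc} gives $P(\bar x)\le P(z)+\|z-\bar x\|^2/\eta$ for all $z\in X$. Taking directional derivatives at $\bar x$, we find
\[
\ip{\nabla f(\bar x)}{z-\bar x}+\Lambda\|\nabla c(\bar x)^T(z-\bar x)\|\ge0\qquad\forall z\in X.
\]
So $\bar x$ minimizes the convex function on the left over $X$. Its optimality condition is the KKT condition, with a multiplier in $\cB(\Lambda)$.

(iii) Lemma \ref{l-key} with $u=u_t$ gives \eqref{star}, and Lemma \ref{l-track} applies.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor1}}]
The central limit theorem for $\sqrt N\bz_N$ remains valid conditionally on any event of positive probability \cite{Renyi}. Since $S$ is Lipschitz and directionally differentiable at $0$, the maps $z\mapsto\sqrt N(S(z/\sqrt N)-x^*)$ converge to $S'(0;\cdot)$ uniformly on bounded sets. The claim now follows from \eqref{equiv}.
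\end{proof}

\subsection{Proof of the main result in Section \ref{sec:global}}\label{sec:p2}

From now on $U=X$ in the definitions of $\psi$, $G_t$ and $H_t$. Inequality \eqref{drift} remains valid, since it did not use tilt stability. By Assumption \ref{a2} and \eqref{exact},
\begin{equation}\label{qg}
P(x)\ge f(x^*)+\mu'\|x-x^*\|^2\quad\forall x\in X,\qquad\mu'=\tfrac12\min\{\mu,L_f/D\}.
\end{equation}
Since $\psi(u)\le P_u(x^*)$, there is a constant $C$ with
\begin{equation}\label{loc}
\|x-x^*\|^2\le C\big(P_u(x)-\psi(u)+\|u\|^2\big)\qquad\forall x\in X,\ u\in\rr^n.
\end{equation}
Let $z_t$ be a minimizer of $P_{u_t}$ over $X$, chosen as a measurable function of $u_t$. Then $\|z_t-x^*\|\lesssim t^{-3/2}$. Put
\[
\beta=\frac1{2(n+2)},\qquad\rho_t=\max\{\|x_t-z_t\|,Dt^{-2}\},\qquad\omega_t=t^{-1/4}\log t.
\]
We call iteration $t$ a \emph{hit} if $\|y_t-z_t\|\le t^{-\beta/2}\rho_t$.

\begin{lemma}\label{l-probe}
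Almost surely, the following hold in Algorithm \ref{alg:global} for all large $t$.
\begin{enumerate}[label=(\roman*)]
\item $\|g_t-\nabla f(y_t)-e_t\|\le\omega_t\|y_t-x_t\|$.
\item For both $x=x_t'$ and $x=x_t''$,
\[
P_{u_t}(x_{t+1})\le P_{u_t}(x)+\omega_t\big(\|x_{t+1}-x_t\|^2+\|x-x_t\|^2\big)+\|e_t-u_t\|\,\|x_{t+1}-x\|.
\]
\item One of the $l_t=\lceil t^{1/4-\beta}\log^3t\rceil$ iterations preceding $t$ is a hit.
\end{enumerate}
\end{lemma}

\begin{proof}
Given everything drawn before $F_t'$, the vector in (i) has second moment at most $\bar L^2t^{-3/2}\|y_t-x_t\|^2$. By Chebyshev's inequality, (i) fails with probability at most $\bar L^2/(t\log^2t)$, which is summable.

The function minimized in the last step of the algorithm equals $P_{e_t}(x)+E_t(x)$ plus a constant, where
\[
E_t(x)=(F_t''-f)(x)-(F_t''-f)(x_t)-\ip{\nabla(F_t''-f)(x_t)}{x-x_t}.
\]
The batch defining $F_t''$ is independent of $(x_t,x_t',x_t'')$. At either candidate, $E_t(x)$ has conditional second moment at most $\bar L^2t^{-3/2}\|x-x_t\|^4$. As before, eventually $|E_t(x)|\le\omega_t\|x-x_t\|^2$ at both. The selection rule, followed by the change of tilt from $e_t$ to $u_t$, gives (ii).

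For (iii), note that $Dt^{-2}\le\rho_t\le D$. One of the radii $2^{1-j}D$ therefore lies in $[2\rho_t,4\rho_t]$. The ball of that radius about $x_t$ contains the ball of radius $t^{-\beta/2}\rho_t$ about $z_t$, and $\Pi_X$ does not increase the distance to $z_t$. Conditionally on all earlier draws, iteration $t$ is thus a hit with probability at least
\[
\pi_t=\frac{4^{-n}t^{-n\beta/2}}{1+\lceil2\log_2t\rceil}.
\]
The sequence $\pi_t$ is nonincreasing, and $n\beta/2=1/4-\beta$. Hence (iii) fails with probability at most $\exp(-l_t\pi_t)$, which is summable.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm2}}]
(i) Both candidates are outputs of $\cT_{t^2}$, so the proof of Theorem \ref{thm1}(i) applies.

(ii) By Lemmas \ref{l-mom} and \ref{l-probe}(i), the errors in $v_t$ and $g_t$ tend to zero. Lemma \ref{l-key} therefore applies to both candidates for large $t$, and we use it with $u=u_t$. We claim that, for every $p\in[0,3/2]$,
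\begin{equation}\label{claim}
\|x_t-x^*\|\lesssim t^{-p}\quad\Longrightarrow\quad G_t\lesssim t^{-2p-\beta}.
\end{equation}
Assume the premise. Then $\rho_t\lesssim t^{-p}$, and $\|e_t-u_t\|^2+t^{-4}\lesssim t^{-2p-1}$ by \eqref{boot}. By \eqref{drift} and Lemma \ref{l-sample}(i),
\begin{equation}\label{g1}
G_{t+1}-H_t\lesssim t^{-2-p}\le t^{-2p-1/2}.
\end{equation}

First consider an arbitrary iteration. Inequality \eqref{key} for $x_t'$ with $z=z_t$ gives $\|x_t'-x_t\|\lesssim t^{-p}$. With $z=x_t$ it gives $P_{u_t}(x_t')-P_{u_t}(x_t)\lesssim t^{-2p-1}$. By Lemma \ref{l-probe}(ii) with $x=x_t'$, and by \eqref{g1},
\begin{equation}\label{g2}
G_{t+1}-G_t\lesssim t^{-2p-1/4}.
\end{equation}

Next consider the hits. There $\|y_t-x_t\|\le2\rho_t$, so Lemma \ref{l-probe}(i) gives $\|g_t-\nabla f(y_t)-u_t\|\lesssim t^{-p-1/4}$. Inequality \eqref{key} for $x_t''$ with $z=z_t$ yields
\[
P_{u_t}(x_t'')-\psi(u_t)+a\|x_t''-y_t\|^2\lesssim t^{-2p-\beta}.
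\]
In particular $\|x_t''-x_t\|\lesssim t^{-p}$. Since $\beta<1/4$, Lemma \ref{l-probe}(ii) with $x=x_t''$ and \eqref{g1} show that $G_{t+1}\lesssim t^{-2p-\beta}$ along the hits.

For general $t$, start at the last hit before $t$ and apply \eqref{g2} at most $l_t=o(t)$ times. This gives
\[
G_t\lesssim t^{-2p-\beta}+l_t\,t^{-2p-1/4}\lesssim t^{-2p-\beta},
\]
and \eqref{claim} is proved.

By \eqref{loc}, the conclusion of \eqref{claim} implies its premise with $p$ replaced by $\min\{p+\beta/2,3/2\}$. Starting from $p=0$, we reach $p=3/2$ in finitely many rounds. Hence $\|x_t-x^*\|\lesssim t^{-3/2}$ and $G_t\lesssim t^{-3-\beta}$. As in \eqref{drift}, replacing $u_t$ by $\bz_N$ for $N_{t-1}\le N<N_t$ increases the gap by an amount $\lesssim t^{-7/2}$. Therefore
\begin{equation}\label{gapN}
P_{\bz_N}(x^{(N)})-\psi(\bz_N)\lesssim N^{-1-\beta/3}.
\end{equation}
By Lemma \ref{l-sample}(ii) and (iii), and because $c(\hat x_N)=0$,
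\[
\hat f_N(x^{(N)})-\hat f_N(\hat x_N)-\big(P_{\bz_N}(x^{(N)})-P_{\bz_N}(\hat x_N)\big)\lesssim N^{-3/2}.
\]
Since $P_{\bz_N}(\hat x_N)\ge\psi(\bz_N)$, statement (ii) follows from \eqref{gapN}.

(iii) Translate so that $x^*=0$ and $f(x^*)=0$. By \eqref{exact}, $\psi(u)=\min_\Omega P_u$ for $\|u\|\le L_f$. Define $\Psi_N(z)=N\psi(z/\sqrt N)$ for $z\in V$. These functions are concave, and $-\|z\|^2/(4\mu')\le\Psi_N(z)\le0$ by \eqref{qg}. Let
\[
\mathcal D_N(z)=\{d\in V:\ \Psi_N(z')\le\Psi_N(z)+\ip d{z'-z}+N^{-\beta/4}\quad\forall z'\in V\}.
\]
The vector $Z_N=\sqrt N\bz_N$ lies in $V$ almost surely. Use $\psi(u)\le P_u(x)$ with $x=x^{(N)}$ and with $x=\hat x_N$. By \eqref{gapN} and Lemma \ref{l-sample}(iii), both $\sqrt N\Pi_Vx^{(N)}$ and $\sqrt N\Pi_V\hat x_N$ belong to $\mathcal D_N(Z_N)$ for all large $N$, almost surely.

Every subsequence of $\{\Psi_N\}$ has a further subsequence that converges locally uniformly to a concave function $\Psi_\infty$. Along it, suppose that $z_N\to z$ and $d_N\in\mathcal D_N(z_N)$. Then $\{d_N\}$ is bounded, and its cluster points are supergradients of $\Psi_\infty$ at $z$. If $\Psi_\infty$ is differentiable at $z$, the sets $\mathcal D_N(z_N)$ therefore shrink to $\nabla\Psi_\infty(z)$.

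Now $Z_N$ converges in distribution to $Z$, which has a density on $V$, and $\Psi_\infty$ is differentiable almost everywhere on $V$. By the extended continuous mapping theorem \cite[Theorem 18.11]{vdV}, along the subsequence the diameter of $\mathcal D_N(Z_N)$ tends to zero in probability, and $\sqrt N\Pi_Vx^{(N)}$ converges in distribution to $\nabla\Psi_\infty(Z)$. The first conclusion does not depend on $\Psi_\infty$, so it holds along the whole sequence. If \eqref{Psi} exists, then $\Psi_\infty=\Psi$ for every subsequence, and the second conclusion holds along the whole sequence too.

(iv) Add Lemma \ref{l-probe}(ii) with $x=x_t'$ to \eqref{key} for $x_t'$. For $0<\delta\le a$, Young's inequality gives
\[
\|e_t-u_t\|\,\|x_{t+1}-x_t'\|\le\frac\delta2\big(\|x_{t+1}-x_t\|^2+\|x_t'-x_t\|^2\big)+\frac1\delta\|e_t-u_t\|^2.
\]
Once $\omega_t\le\delta/2$, the terms in $\|x_t'-x_t\|^2$ are absorbed by the left side of \eqref{key}. This proves \eqref{star}. Since $x_t\to x^*$ by (ii), Lemma \ref{l-track} applies.
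\end{proof}

\subsection{Proof of the main results in Section \ref{sec:opt}}\label{sec:p3}

Translate again so that $x^*=0$ and $f(x^*)=0$. Let $r$ and $\kappa$ be given by Lemma \ref{l-tilt} with $U=X$. Part (ii) of that lemma implies Assumption \ref{a2}.

\begin{proof}[\textbf{Proof of Theorem \ref{thm3}}]
(i) For $\|u\|\le r$, let $\chi(u)=f(S(u))=\psi(u)-\ip u{S(u)}$. By Lemma \ref{l-tilt}, there is a constant $C$ such that
\begin{equation}\label{chi}
\chi(u)\ge\frac{\|S(u)\|^2}{2\kappa},\qquad|\chi(u)-\chi(u')|\le C(\|u\|+\|u'\|)\|u-u'\|.
\end{equation}
We have verified the hypotheses of Lemma \ref{l-track} for both methods. It gives
\[
|P(x_t)-\chi(u_t)|=|G_t+\ip{u_t}{S(u_t)-x_t}|\lesssim t^{-7/2}.
\]
In particular $P(x_t)\lesssim t^{-3}$. Counting the $\mcO(t^{3/2})$ auxiliary samples of iteration $t$ as time steps thus adds only $\mcO(1)$ to the regret, and we may ignore them.

Since $\zeta_1$ has a finite third moment, the strong invariance principle \cite{Einmahl} provides, on an enlarged probability space, a Brownian motion $W$ with covariance $\Sigma$ such that $\|N\bz_N-W_N\|=o(N^{1/3})$ almost surely. Put $Y_s=W_s/s$. By \eqref{chi} and Lemma \ref{l-sample}(i), $|P(x^{(k)})-\chi(Y_s)|\lesssim k^{-7/6}$ uniformly for $s\in[k,k+1]$.

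Fix $\rho\in(0,r)$ and let $\bar\tau$ be the essential supremum of $\tau$ on $\cB(\rho)$. Almost surely there is an integer $s_0$ such that $\|Y_s\|<\rho/2$ for all $s\ge s_0$. It suffices to fix $s_0$ and work on this event. There
\[
R_N=I_N+\mcO(1),\qquad I_N:=\int_{s_0}^N\chi(Y_s)\,ds.
\]
Let $\psi_\delta$ be a mollification of $\psi$ at scale $\delta<\rho/2$. On $\cB(\rho/2)$ we have $\tr(\Sigma\nabla^2\psi_\delta)\ge-\bar\tau$, and $(\psi_\delta,\nabla\psi_\delta)\to(\psi,S)$ uniformly as $\delta\to0$. Apply It\^o's formula to $s\psi_\delta(W_s/s)$, from time $s_0$ until $\|Y_s\|$ first reaches $\rho/2$, and let $\delta\to0$. On our event this gives
\[
N\psi(Y_N)-s_0\psi(Y_{s_0})\ge I_N+\int_{s_0}^N\ip{S(Y_s)}{dW_s}-\frac{\bar\tau}2\log\frac N{s_0}.
\]
By \eqref{chi}, the stochastic integral has quadratic variation at most $2\kappa\|\Sigma\|I_N$. By \eqref{slln} it is $\mcO((1+I_N)^{3/4})$. Since $\psi\le0$, we conclude that $\limsup_NI_N/\log N\le\bar\tau/2$. Now let $\rho\downarrow0$ along a sequence.

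(ii) Give $u$ the standard Gaussian distribution. By Fubini's theorem, it suffices to prove the inequality almost surely under the joint law, on the event that $\|u\|<r/2$ and $S$ is differentiable at $u$. Given the first $k$ samples and the random choices of the rule, $u$ has mean and covariance
\[
\hat u_k=k(kI+\Sigma)^{-1}\bar\xi_k,\qquad C_k=\Sigma(kI+\Sigma)^{-1},
\]
where $\bar\xi_k$ is the sample mean. Thus $\hat u_k=\bar\xi_k+\mcO(1/k)$. Also, $\{\hat u_k\}$ is a martingale whose increments have conditional covariance $C_k-C_{k+1}\preceq\Sigma/k^2$.

Let $b_k=y_k-S(\hat u_k)$ if $\|\hat u_k\|\le r/2$, and $b_k=0$ otherwise. Put $\Gamma_N=\sum_{k\le N}b_k$ and $Q_N=\sum_{k\le N}\|b_k\|^2$. For large $k$, Lemma \ref{l-tilt}(ii) at $\hat u_k$ gives
\begin{equation}\label{low}
P_u(y_k)\ge P_u(S(\hat u_k))+\frac{\|b_k\|^2}{2\kappa}+\ip{u-\hat u_k}{b_k}.
\end{equation}
Summation by parts yields
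\[
\sum_{k=1}^N\ip{u-\hat u_k}{b_k}=\ip{u-\hat u_N}{\Gamma_N}+\sum_{k=1}^{N-1}\ip{\hat u_{k+1}-\hat u_k}{\Gamma_k}.
\]
Since $\|\Gamma_N\|^2\le NQ_N$, the law of the iterated logarithm bounds the first term in absolute value by $Q_N/(8\kappa)+\mcO(\log\log N)$. The second term is a martingale. By Hardy's inequality its predictable variation is at most
\[
\|\Sigma\|\sum_{k<N}\|\Gamma_k\|^2/k^2\le4\|\Sigma\|Q_N,
\]
so \eqref{slln} bounds it in absolute value by $Q_N/(8\kappa)+\mcO(1)$. Summing \eqref{low}, we obtain
\begin{equation}\label{low2}
R_N\ge\sum_{k_0\le k\le N}\big(P_u(S(\hat u_k))-\psi(u)\big)+\frac{Q_N}{4\kappa}-\mcO(\log\log N)
\end{equation}
for some finite random $k_0$.

Differentiability of $S=\nabla\psi$ at $u$ gives
\[
P_u(S(u+d))-\psi(u)=\psi(u+d)-\psi(u)-\ip d{S(u+d)}=-\tfrac12\ip d{S'(u)d}+o(\|d\|^2).
\]
We may write $d_k:=\hat u_k-u=W_k/k+\mcO(1/k)$ for a Brownian motion $W$ with covariance $\Sigma$. Then
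\[
\sum_{k\le N}d_kd_k^T=\int_1^Ns^{-2}W_sW_s^T\,ds+\mcO(1)=(\Sigma+o(1))\log N,
\]
by the ergodic theorem for the stationary process $e^{-s/2}W_{e^s}$. The sum in \eqref{low2} is therefore $(\tau(u)/2+o(1))\log N$. Finally, $\hat x_k=S(\bar\xi_k)$ for large $k$, so $\|y_k-\hat x_k\|^2\le2\|b_k\|^2+\mcO(k^{-2})$. Substituting in \eqref{low2} completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor2}}]
Theorem \ref{thm3}(ii) gives $\mathcal R(u)\ge\tau(u)/2$ for almost every small $u$, which proves the inequality. For small $\rho$ and every $\|u\|\le\rho$, problem \eqref{gauss} satisfies Assumption \ref{a1} with the same constants. Its unique global minimizer $S(u)$ is tilt-stable, with solution map $S(u+\cdot)$ and noise covariance $\Sigma$. By Theorem \ref{thm3}(i), Algorithm \ref{alg:global} has $\mathcal R(u)\le\frac12\operatorname*{ess\,sup}_{\cB(2\rho)}\tau$. Letting $\rho\downarrow0$ gives equality.
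\end{proof}

\section{Concluding remarks}\label{sec:end}

Under Assumption \ref{a1}, one pass over the data with bounded first-order work per sample reproduces the asymptotic accuracy of SAA, and keeps the constraints nearly satisfied with certainty. The conditions at the solution, tilt stability for the first method and global quadratic growth for the second, involve only the objective and the feasible set.

Several questions remain open. For the H\"older error bounds of \cite{LMX}, no finite exact penalty need exist, and we do not know for which exponents bounded work per sample suffices. It would also be useful to have finite-sample versions of our results. These may look different, since SAA itself can perform poorly at finite sample sizes \cite{JP}. Finally, the limit in Corollary \ref{cor1} can be non-Gaussian, so online confidence regions will require more than an estimate of a covariance matrix.

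\end{document}
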